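# Mind the Last Decimal!: Fairness and Stability in the Rashomon Set

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can one get to the fairest of many equally accurate models before one person's decision starts to hinge on another person's record? Dai et al. (2025) search the largest possible Rashomon set on $N$ records. They find the fairest model exactly for statistical parity, and to within $O(1/N)$ for error rate balance. We show that $1/N$ is the limit for stable selection, and we determine the price of going further. We assume i.i.d. records from two groups with continuous, positive score densities, and a fixed error tolerance too small to remove the disparity. Then any method, efficient or not, that reliably improves on $1/N$ by a large factor $K$ must, with constant probability, change $\Omega(\min\{K,N^{1/3}\})$ other decisions when one record is redrawn. We sharpen this to a bound that $O(N\log N)$-time methods match, up to constants, for every such distribution. For example, with two equally likely groups, exact optimization of statistical parity changes on the order of $\sqrt N$ decisions. Finally, consider error rate balance with a tolerance that is more than enough to remove the disparity but too small to admit a constant classifier. There, with high probability, redrawing one record changes a constant fraction of the fairest model's decisions.

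## 1 Introduction

A prediction task usually admits many models of nearly equal accuracy [2, 3, 4]. These models form the *Rashomon set*. Its existence lets a firm reduce disparities between groups at little cost [5]. It also means that an individual's outcome can depend on choices unrelated to that individual [4, 7].

Dai et al. [1] study both effects in the *largest possible* Rashomon set, which contains every labeling of $N$ records whose expected accuracy is within $\epsilon$ of optimal. They find that a random member can be far less fair than the fairest member, and recommend searching for the latter. They give an exact algorithm for positive prediction rates (PPR), and a greedy algorithm with additive error $O(1/N)$ for true and false positive rates (TPR and FPR).

This leaves two questions. **How far can the $O(1/N)$ guarantee be improved?** And **does a more exact search make individual decisions more arbitrary?** We answer them together. We redraw one record and count the other individuals whose decisions change, a quantity we call *churn*.

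All of our results concern i.i.d. records from two groups with continuous, positive score densities, for which the Bayes-optimal model has a nonzero disparity. The first three also assume that $\epsilon$ is too small to remove that disparity, and they cover all three metrics.

- First, we prove a lower bound for every selection rule. Reliably coming within $1/(KN)$ of the fairest model, for large $K$, forces churn $\Omega(\min\{K,N^{1/3}\})$ with constant probability. The full bound depends on rational approximations to one ratio $\tau$ determined by the distribution, metric and tolerance.
- Second, we match the full bound with $O(N\log N)$-time rules. At one end, the greedy algorithm of [1] has expected churn $O(1)$. At the other, its error can be reduced to $O(\log^2N/N^2)$ with high probability.
- Third, we show that the exactly fairest model has churn of order $N^{1/3}$ for almost every $\tau$, and of order $\sqrt N$ for rational $\tau$.
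- Fourth, for TPR and FPR, we show that its churn is $\Omega(N)$ with high probability when $\epsilon$ is more than enough to remove the disparity but too small to admit a constant classifier.

These results suggest three takeaways for this setting.

A. The greedy algorithm is as fair as a rule with bounded churn can be, up to a constant factor in its error.

B. A requirement to use the *least* discriminatory model is also a requirement to make unstable decisions.

C. The conflict comes from treating $\epsilon$ as exact. When the tolerance binds, allowing it to be exceeded by $1/N$ removes the conflict.

Section 2 reviews earlier work and Section 3 gives the setup. Section 4 presents the trade-off, Section 5 treats the exactly fairest model, and Section 6 concludes. The algorithm and all proofs are in the appendices.

## 2 Related Work and Legal Background

**Related Work.** The closest work is [1], from which we take the model, the knapsack formulation and the greedy algorithm. That paper measures arbitrariness across the Rashomon set of one dataset, and does not compare neighboring datasets. Black and Fredrikson [7] argue that dependence on one other person's record is itself unfair. Long et al. [8] show that fairness interventions can increase predictive multiplicity, and Huang and Vishnoi [9] stabilize fair classifiers by regularization. More recently, Singh and Castillo [10] bound the agreement among models in a Rashomon set, and Chou et al. [11] show that flexible models allow a chosen decision to be reversed within it. We know of no earlier result that determines how much instability a given fairness guarantee forces on i.i.d. data. We borrow the word churn from [12].

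Churn is a form of the average sensitivity of Varma and Yoshida [13]. For the general knapsack problem, Kumabe and Yoshida [14] achieve relative error $\alpha$ with sensitivity $O(\alpha^{-1}\log\alpha^{-1})$, and construct an instance that requires $\Omega(\alpha^{-1})$. Those worst-case bounds do not describe our instances, where relative error $O(1/N)$ is possible with constant churn.

Several of our tools are classical. Reduced costs and proximity to the greedy solution come from the analysis of random knapsacks [15, 16]. Filling a strongly correlated knapsack by exchanges appears in [17]. Cube roots arise for a similar reason in Jarník's work on lattice points on convex curves [18]. Theorem 5.2 combines Lueker's subset sum theorem [19, 20] with a counting argument of the kind used against stable algorithms for number partitioning [21, 22].

**Legal Background.** Under the U.S. disparate impact doctrine, a practice with a business justification can still be challenged by exhibiting a less discriminatory alternative. Black et al. [5] argue that firms should have to search for one. Laufer et al. [6] show that finding the least discriminatory model is NP-hard in general, although approximation is tractable. We identify a different obstacle to exact optimality, which remains even when computation is free.

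## 3 Preliminaries and Notation

**Models and Disparities.** Record $i$ belongs to group $A$ or $B$. It has a Bayes-optimal probability $p_i$ and a weight $w_i=|2p_i-1|$. A model is a flip vector $\theta\in\{0,1\}^N$: its decision $f_i$ differs from $\mathbf 1\{p_i>1/2\}$ exactly when $\theta_i=1$. The Rashomon set is
$$R_N(\epsilon)=\{\theta:\theta\cdot w\le N\epsilon\}.$$
We call its members *feasible*.

Put $\chi=0$ for PPR and $\chi=1$ for TPR. Let $\omega_i=1+\chi(2p_i-1)$ and $\Lambda_G=\sum_{i\in G}\omega_i$. The signed disparity and the *excess disparity* are
$$\Delta(\theta)=\frac{\sum_{i\in A}\omega_if_i}{\Lambda_A}-\frac{\sum_{i\in B}\omega_if_i}{\Lambda_B},\qquad \mathrm{exc}(\theta)=|\Delta(\theta)|-\min_{\theta'\in R_N(\epsilon)}|\Delta(\theta')|.$$
Replacing $(p_i,f_i)$ by $(1-p_i,1-f_i)$ turns FPR disparity into TPR disparity, so FPR needs no separate treatment.

**Rules and Churn.** A *rule* maps a dataset and a random seed to a feasible model. Let $D'$ be the dataset $D$ with record 1 independently redrawn. The rule's *churn* is the number of records $i\ge2$ that receive different decisions on $D$ and $D'$ under the same seed.

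*Implications.* The probabilities $p_2,\dots,p_N$ do not change. Churn therefore comes entirely from selection within the Rashomon set, with no contribution from retraining.

**Assumptions and Cutoffs.** We assume throughout:

- **(A1)** Records are i.i.d., both groups have positive probability, and within each group $p_i$ has a continuous, positive density on $[0,1]$.
- **(A2)** The Bayes-optimal model has nonzero population disparity. We name the groups so that it is positive.

A record has *type a* if it is in $A$ with $p_i>1/2$, and *type b* if it is in $B$ with $p_i\le 1/2$. Only these flips lower $\Delta$. Let $\gamma=\Lambda_A/\Lambda_B$, with population value $\gamma_*$, and define
$$T(x,\gamma)=\frac{\gamma x}{1+\chi(1+\gamma)x}.$$
This function increases in both arguments. The *level-$(x,\gamma)$ model* flips type a records with $w_i<x$ and type b records with $w_i<T(x,\gamma)$. Raising $x$ adds flips in decreasing order of disparity removed per unit weight.

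Let $\Phi(x)$ be the population accuracy loss at level $(x,\gamma_*)$, and let $s_0$ be the first $x$ at which the population disparity vanishes. Both $s_0$ and $T(s_0,\gamma_*)$ are below 1, since a cutoff of 1 makes the disparity negative. Put $\epsilon_0=\Phi(s_0)$, the tolerance needed to remove the disparity. Except in Theorem 5.2, we also assume:

- **(A3)** The tolerance is fixed and *binds*: $0<\epsilon<\epsilon_0$.

The population cutoffs and their ratio are then
$$s_*=\Phi^{-1}(\epsilon),\qquad t_*=T(s_*,\gamma_*),\qquad \tau=s_*/t_*.$$

*Implications.* For PPR, $\tau=\Pr(B)/\Pr(A)$. For TPR, $\tau=s_*+(1+s_*)/\gamma_*$, which is a continuously differentiable function of $\epsilon$ with positive derivative.

Constants may depend on the distribution, the metric and $\epsilon$, and $N$ is large. We write $X=O_P(x_N)$ if $X/x_N$ is bounded in probability.

**Benefits and Limitations of Our Setup.** Our lower bounds need no complexity assumption and no specially constructed dataset. However, we treat only two groups and one metric at a time, with known probabilities $p_i$. The results are asymptotic, and we report no experiments.

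## 4 The Price of the Last Decimal

Is the $O(1/N)$ error of the greedy algorithm a defect that a better rule could remove at no cost? Write $\|x\|$ for the distance from $x$ to the nearest integer, and put $Q=\lfloor N^{1/3}\rfloor$. For integers $1\le K\le Q$, define
$$J_N(K)=K+\max_{1\le q\le K}\frac1{\|q\tau\|+q/\sqrt N}.$$
Up to constants, this is the churn needed to improve the error by a factor of $K$.

### 4.1 A lower bound for every rule

**Theorem 4.1 (Lower bound on churn).** *Assume (A1)–(A3), for PPR, TPR or FPR. There is $c>0$ such that the following holds for all large $N$ and all $1\le K\le Q$. If a rule has excess disparity at most $c/(KN)$ with probability at least $1-c$, then its churn exceeds $cJ_N(K)$ with probability at least $c$.*

The intuition is as follows. Redrawing a flipped record shifts the remaining error budget by a random amount of order one. A nearly fairest model must account for this amount almost exactly, by adding and removing people near the two cutoffs. This resembles making change with coins of sizes $s_*$ and $t_*$. Only $O(d)$ amounts of order one can be formed from $d$ coins, so precision $1/K$ requires $d=\Omega(K)$.

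The coins are not quite identical, because the $d$th person from a cutoff lies about $d/N$ away from it. Using $d$ coins therefore wastes about $d^2/N$, which overtakes the precision $1/d$ at $d=N^{1/3}$. If $\tau$ is rational, new amounts arise only from sampling fluctuations of order $N^{-1/2}$, and about $\sqrt N$ coins are needed.

A replacement is a deletion followed by an insertion. The theorem therefore also applies to deleting a record, with the constants in its conclusion halved.

### 4.2 Rules that attain the bound

**Theorem 4.2 (Matching upper bounds).** *Assume (A1)–(A3), for PPR, TPR or FPR. Each bound on excess disparity below holds with probability $1-o(1)$.*

*(a) The greedy algorithm of [1] has excess disparity $O(1/N)$ and expected churn $O(1)$.*

*(b) For any $1\le K=K_N\le Q$, an $O(N\log N)$-time rule has excess disparity $O(1/(KN))$ and churn $O_P(J_N(K))$.*

*(c) Every rule that returns a fairest model has churn $O_P(J_N(Q))$. So does an $O(N\log N)$-time rule with excess disparity $O(\log^2N/N^2)$.*

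The trade-off has a simple form in three cases.

| Ratio $\tau$ | $J_N(K)$ | $J_N(Q)$ |
|---|---|---|
| Badly approximable: $\inf_q q\lVert q\tau\rVert>0$ | $\Theta(K)$ | $\Theta(N^{1/3})$ |
| Lebesgue almost every | between $K$ and $O(K\log^2 2K)$ | $\Theta(N^{1/3})$ |
| Rational, with denominator at most $K$ | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |

### 4.3 Takeaways for policy and practice

- **Intentional fairness can be stable.** Under our assumptions, the greedy algorithm obtains all but $O(1/N)$ of the available improvement with bounded expected churn. No rule with bounded expected churn reliably reaches error $o(1/N)$.
- **A small improvement can be expensive.** With two equally likely groups, reducing the PPR error by a large enough constant factor raises churn from $O(1)$ to order $\sqrt N$.

## 5 The Arbitrariness of the Fairest Model

### 5.1 When the tolerance binds

We say churn *has order* $x_N$ if it is $O_P(x_N)$ and exceeds $cx_N$ with probability at least $c$, for some $c>0$.

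**Corollary 5.1 (Churn of exact optimization).** *Under (A1)–(A3), every rule that returns a fairest model has churn of order $J_N(Q)$. In particular:*

*(a) For PPR, the order is $\sqrt N$ if $\Pr(A)$ is rational, and $N^{1/3}$ for almost every value of $\Pr(A)$.*

*(b) For TPR and FPR, the order is $N^{1/3}$ for almost every $\epsilon\in(0,\epsilon_0)$, and $\sqrt N$ for a dense set of $\epsilon$.*

Part (a) applies to the exact PPR algorithm of [1]. For scale, every fairest model is within $O_P(\sqrt N)$ decisions of the fixed level-$(s_*,\gamma_*)$ model (Lemmas B.1 and B.2). In the rational case, redrawing one record thus changes the same order of decisions among the remaining people as redrawing half of the dataset.

### 5.2 When the disparity can be removed

Let $\epsilon_1=\min\{\mathbb E[w\mathbf 1\{p>1/2\}],\ \mathbb E[w\mathbf 1\{p\le1/2\}]\}$. This is the accuracy loss of the better constant classifier, which has zero disparity.

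**Theorem 5.2 (Linear churn).** *Assume (A1) and (A2), for TPR or FPR, and fix $\epsilon_0<\epsilon<\epsilon_1$. There is $c>0$ such that every rule returning a fairest model has churn at least $cN$ with probability $1-o(1)$.*

In this range we do not determine the full trade-off, and we do not treat PPR.

### 5.3 Takeaways for policy and practice

- **Exact optimality does not cure arbitrariness.** The fairest model's instability cannot be removed by a better algorithm or by tie-breaking.
- **A binding tolerance should allow a small margin.** Add to the greedy model the first record that does not fit. With high probability, the result lies in $R_N(\epsilon+1/N)$ and is at least as fair as every model in $R_N(\epsilon)$. Its expected churn is still $O(1)$.

## 6 Conclusion

For two groups with continuous, positive score densities and a binding tolerance, we have determined how much churn is needed to approach the fairest model. The $O(1/N)$ guarantee of Dai et al. marks the point beyond which churn must grow. It remains open to extend the trade-off to several groups, to simultaneous fairness criteria, and to restricted model classes.

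## Appendix A: Trading Fairness for Stability

Flipping record $i$ lowers $\Lambda_A\Delta$ by $u_i+\chi w_i$, where
$$u_i=\begin{cases}1&\text{type a},\\ \gamma-\chi(1+\gamma)w_i&\text{type b},\\ -1&\text{other records in }A,\\ -\gamma-\chi(1+\gamma)w_i&\text{other records in }B.\end{cases}$$

**The greedy model.** Let $F(x,\gamma)$ be the total weight flipped at level $(x,\gamma)$. It is nondecreasing in both arguments and left-continuous in $x$. Define
$$s=\sup\{x\le1:F(x,\gamma)\le N\epsilon\},\qquad t=T(s,\gamma),\qquad \hat\tau=\frac st=\chi s+\frac{1+\chi s}{\gamma}.$$
The *greedy model* $\theta^g$ is the level-$(s,\gamma)$ model. A record enters at level $x=w_i/u_i$, and almost surely there are no ties. On the regular samples defined below, $\theta^g$ is the output of Algorithm 2 of [1], which we also apply to PPR.

**Slack and gap.** Put $r_i=u_i-w_i/s$. This equals $(s-w_i)/s$ for type a and $\gamma(t-w_i)/t$ for type b, and is at most $-\min\{1,\gamma\}$ otherwise. Thus $\theta^g$ flips exactly the records with $r_i>0$. Define
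$$\mathrm{sl}(\theta)=N\epsilon-\theta\cdot w,\qquad \mathrm{gap}(\theta)=\frac{\mathrm{sl}(\theta)}s+\sum_{i:\theta_i\ne\theta_i^g}|r_i|.$$
Substituting $u_i=r_i+w_i/s$ gives
$$u\cdot\theta=U-\mathrm{gap}(\theta),\qquad \Lambda_A\Delta(\theta)=U'+\mathrm{gap}(\theta)+\chi\,\mathrm{sl}(\theta),\tag{1}$$
where $U,U'$ do not depend on $\theta$. Feasible models satisfy $0\le\mathrm{sl}\le\mathrm{gap}$. Let $g_*$ be the smallest gap of a feasible model.

**Threshold models.** The *profile* $(k_a,k_b)$ of a model counts its flips of each type. The *threshold model* with that profile flips just the $k_a$ lightest type a records and the $k_b$ lightest type b records. Passing to this model does not increase $\theta\cdot w$ or decrease $u\cdot\theta$. Hence it preserves feasibility and does not increase the gap.

Put $\ell=(\log N)^2/N$.

**Rule $\mathcal M_\delta$, for $\delta\ge0$.**

1. Sort the records and compute $\theta^g$.
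2. For each $k_b$, list the feasible threshold model with the largest $k_a$, if one exists.
3. Among listed models whose $u\cdot\theta$ is within $\delta$ of the maximum, choose one closest to $\theta^g$ in Hamming distance.
4. If $\chi=1$, repeat the following while the slack exceeds $2\ell$, at most $\log N$ times. Unflip the heaviest type a record still flipped from step 3, if any. Then flip the heaviest unflipped type a record that fits.

Steps 2 and 3 take linear time after sorting, so the total time is $O(N\log N)$. Some listed model has gap $g_*$.

## Appendix B: Proofs of Theorems

We assume (A1)–(A3) until the proof of Theorem 5.2. Distance between models means Hamming distance.

A sample is *regular* if it has no ties and satisfies:

- **(R1)** Every interval $I\subseteq[0,1]$ of length at least $\ell$ contains $\Theta(N|I|)$ weights of each type.
- **(R2)** The quantities $\Lambda_A/N$, $\Lambda_B/N$, $s$ and $\Delta(\theta^g)$ are within $N^{-1/4}$ of their population values.

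For $M\ge1$, a sample is *$M$-central* if $|s-s_*|$, $|t-t_*|$ and $|\hat\tau-\tau|$ are all at most $M/\sqrt N$.

On a regular sample, $\mathrm{sl}(\theta^g)<1$, so $g_*=O(1)$. Also, by (R1), a record within $m$ ranks of its type's cutoff has weight within $O(m/N+\ell)$ of that cutoff.

**Lemma B.1 (Typical samples).** *A sample is regular with probability $1-O(N^{-2})$. It is $M$-central with probability arbitrarily close to 1 when $M$ and $N$ are large. Both claims hold uniformly conditional on record 1.*

*Proof.* Chernoff bounds on a grid of mesh about $\ell/3$ give (R1). For small $y$, Hoeffding's inequality gives $|\gamma-\gamma_*|\le y$ except with probability $O(e^{-\Omega(Ny^2)})$, and likewise for the two normalizers.

Near $(s_*,\gamma_*)$, the mean of $F/N$ is continuously differentiable, with positive derivative in $x$. Apply Hoeffding's inequality at $(s_*+Cy,\gamma_*-y)$ and $(s_*-Cy,\gamma_*+y)$, for a large constant $C$. Monotonicity of $F$ gives $|s-s_*|\le Cy$, with a failure bound of the same form.

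By (R1), $\theta^g$ then differs from the level-$(s_*,\gamma_*)$ model on $O(Ny+N\ell)$ records. The disparity of that fixed model also concentrates by Hoeffding's inequality. Take $y=N^{-1/3}$ for regularity, and $y$ proportional to $M/\sqrt N$ for centrality. Fixing record 1 changes each sum by $O(1)$. ∎

**Lemma B.2 (Gap and excess disparity).** *On a regular sample:*

*(a) A feasible model with gap at most $g$ is within distance $O(\sqrt{Ng}+\log^2N)$ of $\theta^g$.*

*(b) If $\chi=1$, step 4 takes a feasible threshold model with gap $O(1)$ to slack at most $2\ell$ in $O(1)$ rounds, without changing its gap.*

*(c) Every feasible $\theta$ satisfies*
$$\mathrm{gap}(\theta)-g_*-2\ell\ \le\ \Lambda_A\,\mathrm{exc}(\theta)\ \le\ \mathrm{gap}(\theta)-g_*+\chi\,\mathrm{sl}(\theta).$$

*Proof.* (a) For any $x>0$, there are $O(Nx+N\ell)$ records with $|r_i|\le x$. The model differs from $\theta^g$ on at most $g/x$ others. Take $x=\sqrt{g/N}$.

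(b) The initial slack is $O(1)$. By (a), the heaviest flipped type a weight is $z=s_*+o(1)$. During any bounded number of rounds, the removed weight $x$ lies in $[z-\ell,z]$.

If the current slack is $\sigma>2\ell$, then the interval of length $\ell$ ending at $\min\{1,x+\sigma\}$ lies above $z$. By (R1), it contains an unflipped type a weight. The round therefore either leaves slack at most $\ell$ or lowers the slack by at least $1-\ell-z=\Omega(1)$. Exchanges within type a preserve $u\cdot\theta$, and hence the gap.

(c) By (1) and (R2), every feasible model has $\Delta(\theta)\ge\Delta(\theta^g)-O(1/N)>0$. So a fairest model minimizes $\mathrm{gap}+\chi\,\mathrm{sl}$. By (b), this minimum lies in $[g_*,g_*+2\ell]$. ∎

**Lemma B.3 (Making change).** *On a regular sample, suppose $h,q$ are coprime, $1\le q\le\sqrt N$, and $|q\hat\tau-h|\le1/q$. Then some feasible threshold model within distance $O(q)$ of $\theta^g$ has gap $O(1/q+q^2/N)$.*

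*Proof.* Put $e=1/q+q^2/N$, so that $e\ge N^{-1/3}$ and $q\ell\le e$. For $0\le j<q$, the number $j\hat\tau$ is within $1/q$ of $jh/q$. The latter numbers cover all multiples of $1/q$ modulo 1. Since $t\le1$, every closed interval of length $3/q$ contains a number $js-j't$ with $0\le j<q$ and $j'\in\mathbb Z$.

For a large constant $C_1$, choose such a number with
$$C_1e\le\mathrm{sl}(\theta^g)-(js-j't)\le C_1e+3/q.$$
Then $|j'|=O(q+C_1)$. Add $(j,-j')$ to the greedy profile. The distances of the changed weights from their cutoffs sum to
$$O\big((q+C_1)^2/N+(q+C_1)\ell\big)=O(e).$$
For large $N$, the last constant does not depend on $C_1$. Thus the new slack is nonnegative if $C_1$ is large. Both the slack and the sum of the changed $|r_i|$ are $O(e)$. ∎

**Lemma B.4 (Spread of the sample ratio).** *The following hold uniformly conditional on record 1.*

*(a) For every interval $I$, $\Pr(\hat\tau\in I)=O(\sqrt N|I|+1/\sqrt N)$.*

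*(b) For every fixed $C$, $\Pr(|\hat\tau-\tau|>C/\sqrt N)$ is bounded away from zero.*

*(c) Let $1\le m\le Q$ and $\rho=O(1/m)$. The probability that the sample is $M$-central and $|q\hat\tau-h|\le\rho$ for some coprime $h,q$ with $m\le q<2m$ is*
$$O\big(\rho\sqrt N/m+Mm\rho+MN^{-1/3}\big).$$

*Proof.* For PPR, put $X=|B|$, so that $\hat\tau=X/(N-X)$.

For TPR, consider the records $i\ge2$ in $B$ with $p_i>1/2$. Condition on their indices and on all other records, and let $X$ be the sum of their $\omega_i$. There are $\Omega(N)$ such records, except with exponentially small probability. They belong to neither type, so they affect $s$ only through $\gamma$. Increasing $X$ raises $1/\gamma$ at rate $1/\Lambda_A\ge1/(2N)$ and does not decrease $s$.

In both cases, $X_2>X_1$ implies $\hat\tau(X_2)-\hat\tau(X_1)\ge(X_2-X_1)/(2N)$. The event $\hat\tau\in I$ therefore confines $X$ to an interval of length $2N|I|$. Up to a shift, $X$ is a sum of $\Theta(N)$ bounded, nondegenerate i.i.d. variables. The Berry–Esseen theorem gives (a) and (b).

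For (c), distinct reduced fractions with denominators below $2m$ are at least $1/(4m^2)$ apart. So only $O(1+Mm^2/\sqrt N)$ of them lie within $M/\sqrt N+\rho/m$ of $\tau$. Apply (a) to an interval of length $2\rho/m$ around each, and use $m^2/N\le N^{-1/3}$. ∎

Call a sample *$L$-tight* if every feasible threshold model satisfies
$$\mathrm{sl}(\theta)\le L\big(\mathrm{gap}(\theta)-g_*+1/Q\big).$$

**Lemma B.5 (Good threshold models use the tolerance).** *There are constants $L,c_1>0$ such that, conditional on any value of record 1, the sample is regular and $L$-tight with probability at least $c_1$.*

*Proof.* Consider a regular sample. Dirichlet's approximation theorem gives coprime $h,q$ with $1\le q\le Q$ such that $\xi=q\hat\tau-h$ satisfies $|\xi|\le1/Q$. By Lemma B.3, $g_*=O(1/q)$.

Take a feasible threshold model with slack $\sigma$ and gap $g_*+\delta$. We show that either of two conditions implies tightness. The constants $L_1$ and $C_2$ are chosen below.

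*Case 1: $q\ge Q/L_1$.* Then $\sigma\le g_*+\delta\le\delta+O(L_1/Q)$.

*Case 2: $|\xi|\ge C_2\sqrt{q/N}$.* If $\delta\ge1/q$, then $\sigma\le g_*+\delta=O(\delta)$. So suppose $\delta<1/q$.

By Lemma B.2(a), every feasible threshold model with gap at most $g_*+1/q$ is within distance $O(\sqrt{N/q})$ of $\theta^g$. Add $\operatorname{sign}(\xi)\,(q,-h)$ to the profile of such a model. This changes $O(q)$ records. Since $q\le\sqrt{N/q}$, each has weight within $O(1/\sqrt{qN})$ of its cutoff. Using $qs-ht=t\xi$, the changes in $\theta\cdot w$ and $u\cdot\theta$ are respectively
$$t|\xi|+O(\sqrt{q/N})\qquad\text{and}\qquad t|\xi|/s+O(\sqrt{q/N}).$$

Fix $C_2$ so large that this step uses at most $2t|\xi|$ of the slack and lowers the gap by at least $t|\xi|/2$. Starting from our model, we can take at least $\sigma/(2t|\xi|)-1$ steps while remaining feasible. The estimates apply at every step because the gap decreases. It can decrease by at most $\delta$ in total, so
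$$\sigma\le4\delta+2t|\xi|\le4\delta+2/Q.$$

*Probability of the two cases.* By Lemma B.4(b), $|\hat\tau-\tau|>C_2/\sqrt N$ with probability at least $3c_1$, for some $c_1>0$. Fix $M$ so that, with probability at least $2c_1$, this holds and the sample is also regular and $M$-central.

On that event, suppose both cases fail. Then $q<Q/L_1$ and $|\hat\tau-h/q|<C_2/\sqrt{qN}$. Hence $h/q\ne\tau$, although $h/q$ is within $(M+C_2)/\sqrt N$ of $\tau$. For any fixed $q_0$, this forces $q\ge q_0$ once $N$ is large.

Sum Lemma B.4(c) over $m=q_0,2q_0,4q_0,\dots$ below $Q/L_1$, with $\rho=C_2\sqrt{2m/N}$. The total is
$$O\big(q_0^{-1/2}+ML_1^{-3/2}\big)+o(1).$$
This is below $c_1$ when $q_0$ and $L_1$ are large. ∎

### Proof of Theorem 4.1

Let $\theta,\theta'$ be the outputs on $D,D'$. Let $\mathcal E$ be the event that:

- the new record has type a and weight $w'<s_*/2$;
- both samples are regular and $M$-central, and $D'$ is $L$-tight;
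- both outputs have excess disparity at most $c/(KN)$.

By Lemmas B.1 and B.5, we can fix $M$ and $\pi>0$ so that $\Pr(\mathcal E)\ge\pi$ for all sufficiently small $c$.

On $\mathcal E$, Lemma B.2(c) and $\Lambda_A\le2N$ show that each output has gap within $2c/K+2\ell$ of the minimum for its sample. The same holds for the threshold models with their profiles. By Lemma B.2(a), both profiles are within $O(\sqrt N)$ of the respective greedy profiles.

*Small churn restricts the new weight.* Let $(k_a,k_b)$ be the profile of $\theta$ on records $2,\dots,N$. Let $S(j_a,j_b)$ be the total weight of the $j_a$ lightest type a and $j_b$ lightest type b records among them. Suppose that $\mathcal E$ holds and the churn is at most $d\le\sqrt N$.

The threshold model with the profile of $\theta'$ flips the new record, since $w'<s_*/2$. Its slack is therefore $y-w'$ for some $y$ in
$$Y=\{N\epsilon-S(k_a+j,k_b+j'):\ |j|,|j'|\le d+1\}.$$
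By tightness, this slack lies in $[0,\sigma]$, where $\sigma=2L(c/K+1/Q)$. We may assume $\sigma\le1$.

The set $Y$ is determined by $D$ and the seed. The new record is independent of these, and its weight has bounded density. It remains to bound the measure of the points of $[0,1]$ within $\sigma$ of $Y$.

*Two bounds on this measure.* The conditions that $\mathcal E$ places on $D$ and $\theta$ imply that the weights at the ranks varied in $Y$ are $s_*+O(M/\sqrt N)$ and $t_*+O(M/\sqrt N)$.

First, for each $j$, only $O(1)$ values of $j'$ give a point of $Y$ in $[-1,2]$. So the measure is $O((d+1)\sigma)$.

Second,
$$S(k_a+j,k_b+j')-S(k_a,k_b)=t_*(j\tau+j')+O\big(M(d+1)/\sqrt N\big).$$
For any $q\ge1$, the number $j\tau$ is within $|j|\,\|q\tau\|/q$ of a multiple of $1/q$. Put $\xi_q=\|q\tau\|+q/\sqrt N$. Then $Y$ lies within $O(M(d+1)\xi_q/q)$ of a translate of $(t_*/q)\mathbb Z$.

Absorbing $M$ into the constant, we obtain
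$$\Pr(\mathcal E\text{ and churn}\le d)\le C\min\{(d+1)\sigma,\ q\sigma+(d+1)\xi_q\}.\tag{2}$$

*Choosing the parameters.* Let $q\le K$ minimize $\xi_q$, so that $J_N(K)=K+1/\xi_q$. Take $d=\lfloor cJ_N(K)\rfloor$, which is at most $\sqrt N$. Let $H\ge1$ be a large constant.

If $1/\xi_q\le HK$, then $K\le Q$ gives $(d+1)\sigma=O(LHc)+o(1)$.

If $1/\xi_q>HK$, then $(d+1)\xi_q\le2c+1/H$. Moreover $q/\sqrt N\le\xi_q<1/q$, so $q<N^{1/4}$. It follows that $q\sigma\le2Lc+o(1)$.

Choose $H$ large and then $c\le\pi/2$ small. In both cases (2) is at most $\pi/2$. The churn therefore exceeds $cJ_N(K)$ with probability at least $\pi/2$. ∎

### Proof of Theorem 4.2

**(a)** The bound on excess disparity follows from Lemma B.2(c). Irregular samples contribute $O(1/N)$ to expected churn, so suppose both samples are regular. Let their cutoffs be $(s,t)$ and $(s',t')$.

The two greedy models flip total weights that differ by $O(1)$ on records $2,\dots,N$. Each changed record has weight $\Omega(1)$. If both cutoffs move in the same direction, the flipped sets are nested, and the churn is $O(1)$.

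Otherwise, by symmetry, suppose $s'<s$ and $t'>t$. We have $|\gamma-\gamma'|=O(1/N)$, and $\partial T/\partial x$ is bounded below. Hence $s'\ge s-C/N$ for a constant $C$. Let $Z$ count the type a weights of $D$ in $[s-C/N,s)$. At most $Z$ type a decisions change. Balancing the weights shows that $O(Z+1)$ type b decisions change.

It remains to show $\mathbb EZ=O(1)$. Fix all records but one, and give that record type a and weight $x$. Write $s(x)$ for the resulting cutoff. Suppose $x<y<s(y)$. Lowering the weight from $y$ to $x$ does not increase $\gamma$, so level $s(y)$ stays feasible. Thus $s(x)\ge s(y)$.

If the record counts toward $Z$ at both $x$ and $y$, it follows that
$$y<s(y)\le s(x)\le x+C/N.$$
So it counts only for weights in a set of diameter at most $C/N$. This has probability $O(1/N)$, and summing over records gives $\mathbb EZ=O(1)$.

*Remark.* On a regular sample, the first record that does not fit has $r_i=0$. Adding it gives slack in $[-1,0)$ and negative gap. By (1), this proves the second takeaway of Section 5.3.

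**(b)** Write $J=J_N(K)$. We first find a suitable denominator for $\hat\tau$. Let $\rho=1/(HJ)$, with $H\ge2$.

Suppose the sample is $M$-central and $|q\hat\tau-h|\le\rho$ for coprime $h,q$ with $q\le K$. Then
$$1/J\le\|q\tau\|+q/\sqrt N\le\rho+2Mq/\sqrt N,$$
so $q\ge\sqrt N/(4MJ)$. Sum Lemma B.4(c) over doubling values of $m$ from $\max\{1,\sqrt N/(4MJ)\}$ to $K$. This event has probability $O(M/H)+o(1)$.

Dirichlet's theorem supplies coprime $h,q$ with $q\le HJ$ and $|q\hat\tau-h|\le\rho$. Take $M$ large and then $H$ large. With probability arbitrarily close to 1, the sample is regular and this pair satisfies
$$K<q\le HJ,\qquad |q\hat\tau-h|\le1/q.\tag{3}$$

We claim that some feasible threshold model within distance $O(q)$ of $\theta^g$ has gap at most $g_*+C/K$. Here $C$ does not depend on $M$ or $H$.

- If $q\le Q$, Lemma B.3 gives such a model, with gap $O(1/q)$.
- If $q>Q$, then $g_*=O(q^2/N)$. This follows from Lemma B.3 when $q\le\sqrt N$, and from $g_*=O(1)$ otherwise. By Lemma B.2(a), a threshold model with gap $g_*$ is within distance $O(q)$.

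Increasing $k_a$ as far as feasibility allows adds $O(1)$ flips and does not increase the gap. We may therefore take this model from the list in step 2.

Run $\mathcal M_\delta$ with $\delta=C/K$. By Lemma B.2(b), its output is within distance $O(q)$ of $\theta^g$, and this distance is $O_P(J)$. On every regular sample, Lemma B.2(c) bounds its excess disparity by $(\delta+2\ell)/\Lambda_A=O(1/(KN))$. The triangle inequality and part (a) give churn $O_P(J)$.

**(c)** Apply (3) with $K=Q$, so that $q>Q$ and $g_*=O(q^2/N)$. By Lemma B.2(c), every fairest model has gap at most $g_*+2\ell$. The output of $\mathcal M_0$ has gap $g_*$ and excess disparity at most $2\ell/\Lambda_A$. By Lemma B.2(a), all these models are within distance $O(q)$ of $\theta^g$. The churn bound follows as in (b). ∎

### Proof of Corollary 5.1 and the table

The order $J_N(Q)$ follows from Theorems 4.1 and 4.2(c). The first and third rows of the table follow directly from the definition of $J_N$.

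By the Borel–Cantelli lemma, almost every $\tau$ satisfies $\|q\tau\|\ge c_\tau/(q\log^22q)$ for all $q$. For $q\le Q$, this gives
$$\frac1{\|q\tau\|+q/\sqrt N}\le\min\Big\{\frac{q\log^22q}{c_\tau},\ \frac{\sqrt N}q\Big\}=O(N^{1/4}\log N).$$
This proves the second row. The formulas for $\tau$ in Section 3 give parts (a) and (b). ∎

### Proof of Theorem 5.2

We use Lueker's theorem [19; see also 20] in the following form. *There is $c_0>0$ such that, for $n$ independent uniform variables on $[-1,1]$, with probability $1-o(1)$ every point of $[-1,1]$ is within $e^{-c_0n}$ of a subset sum.*

The claims in Steps 1 and 2 hold with probability $1-o(1)$.

*Step 1: The smallest disparity is exponentially small.* Fix a small $\zeta>0$ and put $n=\lfloor\zeta N\rfloor$. By (A1), the law of a record is a mixture with a component in which the group is $A$ and $2p$ is uniform on $[0,1]$. At least $n$ records come from this component. Take the first $n$, and attach independent random signs to their values $2p_i$.

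Let $y\in[0,n]$ be the sum of the values with negative signs. Adding $y$ turns each subset sum of the signed values into a subset sum of the unsigned values. By Lueker's theorem, the latter approximate every point of $[y-1,y+1]$ to within $e^{-c_0n}$.

The level-$(s_0-\zeta,\gamma_*)$ model has weight at most $N\epsilon_0$ and satisfies $0<\Lambda_A\Delta=O(\zeta N)$. Each further type a flip lowers $\Lambda_A\Delta$ by an amount in $[1,2]$. After $O(\zeta N)$ such flips, we have $-\Lambda_A\Delta\in[y-1,y+1]$. Enough type a records are available because $s_0<1$ and $\zeta$ is small.

Flipping one of the $n$ chosen records raises $\Lambda_A\Delta$ by $2p_i$. A suitable subset therefore brings $|\Lambda_A\Delta|$ to at most $e^{-c_0n}$. The total weight is at most $N\epsilon_0+O(\zeta N)$, which is below $N\epsilon$ for small $\zeta$. Thus every fairest model has $|\Delta|\le\eta:=e^{-c_0n}$.

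*Step 2: Its true positive rates lie in $[\beta,1-\beta]$ for some $\beta>0$.* If one rate is below $\beta$, both are below $2\beta$. Then at most $4\beta N$ records with $p_i>1/2$ are accepted.

If one rate exceeds $1-\beta$, then $\sum_ip_i(1-f_i)\le2\beta N$. Splitting the records at $p_i=\sqrt\beta$ shows that only $O(\sqrt\beta N)$ are rejected.

In either case, the flipped weight is at least $N(\epsilon_1-O(\sqrt\beta)-o(1))$. This is infeasible for small $\beta$.

*Step 3: No nearby model works for the new record.* Condition on $D$, the seed and the new record's group. Fix a decision vector $f'$. As a function of the new probability $p$, that group's rate has the form
$$R(p)=\frac{V+2pf'_1}{\Lambda+2p},\qquad R'(p)=\frac{2(f_1'-R(p))}{\Lambda+2p},$$
where $V$ and $\Lambda$ are fixed. The other group's rate does not depend on $p$.

The function $R$ is monotone, and $|R'|\ge\beta/N$ wherever $R\in[\beta,1-\beta]$. So $f'$ has both rates in this range and disparity at most $\eta$ with probability $O(N\eta/\beta)$.

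At most $2(e/c)^{cN}$ vectors $f'$ differ from the output on $D$ in at most $cN$ of the records $2,\dots,N$. For small $c$, the union bound over them is $o(1)$. Applying Steps 1 and 2 to $D'$ shows that, with probability $1-o(1)$, none of them is a fairest model for $D'$. ∎
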